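# k-Factorization with Missing Data: A Sharp Sampling Threshold for Many Random Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering with missing data seeks the clusters and the unobserved entries of a matrix whose columns lie in $k$ subspaces of dimension $d$ in $\mathbb R^m$. Fan's k-Factorization Subspace Clustering (k-FSC) treats both tasks with one group-sparse factorization. This paper studies how many observed entries per column, $r$, its global minimizers need. For all $\mu$-incoherent subspaces with $k\le m\le kd$ and sufficiently many uniformly distributed points, the noise-free model fails when $r+\mu d<\sqrt{kd/2}$. The reason is that the mask is then cheaper to encode than the subspaces. For Gaussian subspaces with $d\to\infty$, $d\log^{13}k\le k\ll m\le kd$, and enough columns, we prove a sharp threshold at $r=\sqrt{\pi kd/2}$. Below it, for any penalty weight, almost every completed column is asymptotically orthogonal to the true one. Above it, a small penalty recovers almost all labels and, up to vanishing error, almost all entries. In the same regime, a convex bound on the rows of the dictionary reduces the requirement to $d\log^2k$.

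## 1 Introduction

Data from a union of subspaces are often incomplete. When $kd\ge m$, the data matrix typically has full rank, so low-rank completion does not apply. Nevertheless, $d+1$ suitably placed entries per column identify generic subspaces [2]. Recovery guarantees are known for neighborhood search [3], tensorization [4], and variants of sparse subspace clustering [5].

Fan [1] proposed k-FSC, which learns a dictionary with $k$ blocks and penalizes the sum of the norms of the coefficient groups. Each iteration takes time linear in the number of points. A masked version of the model performs clustering and completion together, and it did well in experiments on full-rank matrices.

The recovery theory in [1] concerns complete data only. It does not say how many entries the masked model needs, or how this number grows with $k$. This paper finds an obstruction that is specific to missing data. A zero-filled column is sparse, so blocks that simply divide the coordinates among themselves represent it cheaply. The main results are the following.

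**(1)** For arbitrary $\mu$-incoherent subspaces with $k\le m\le kd$ and many uniformly distributed points, the noise-free model cannot cluster correctly when $r+\mu d<\sqrt{kd/2}$ (Theorem 1).

**(2)** For many Gaussian subspaces (Assumption 2), the global minimizers change from failure to almost exact recovery at $r=\sqrt{\pi kd/2}$. Recovery uses a small penalty. Neither another penalty weight nor wider blocks lowers the threshold (Theorem 2).

**(3)** Under the same assumption and with a small penalty, bounding the rows of the blocks gives almost exact recovery from $d\log^2k$ entries per column (Theorem 3).

Section 2 defines the model, and Section 3 states the thresholds. Section 4 adds the row constraint. Section 5 reviews related work, and Section 6 concludes. All proofs are in the appendices.

## 2 k-Factorization with Missing Data

We write $[k]=\{1,\dots,k\}$. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms, and $\|\cdot\|_{2,1}$ is the sum of the column norms. The vector $x_I$ equals $x$ on $I$ and zero elsewhere. For matrices, the same subscript selects rows. Scalar functions act entrywise.

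**Assumption 1.** Let $U_1,\dots,U_k\in\mathbb R^{m\times d}$. The $n$ columns of $X$ are independent copies of $x=U_az$, where the label $a$ is uniform on $[k]$ and $z$ is independent and uniform on the unit sphere. Each entry is observed independently with probability $p=r/m$, where $1\le r\le m$. We write $\Omega$ for the observed set of a column and $M$ for the binary mask.

The dictionary $D=[D^{(1)},\dots,D^{(k)}]$ has blocks of any width $\hat d\ge d$. Let $\mathbb S_D$ be the set of such dictionaries whose columns have norm at most one. The missing-data model of [1, Section 4.4] is

$$\min_{D\in\mathbb S_D,\,C}\ \tfrac12\|M\odot(X-DC)\|_F^2+\lambda\sum_{j=1}^k\|C^{(j)}\|_{2,1}.\tag{1}$$

By $\lambda=0$ we mean its noise-free form

$$\min_{D\in\mathbb S_D,\,C}\ \sum_{j=1}^k\|C^{(j)}\|_{2,1}\quad\text{subject to}\quad M\odot(X-DC)=0.\tag{2}$$

It is convenient to rescale. Put $\nu=\sqrt{md/\hat d}$, $V_j=\nu D^{(j)}$ and $s=\lambda\nu/r$. Let $c=(c_1;\dots;c_k)$ be a column of $C/\nu$. Up to a constant factor, the objective is the average over the columns of

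$$F=\frac{\|(x-Vc)_\Omega\|^2}{2sr}+\|c\|_\Sigma,\qquad\|c\|_\Sigma:=\sum_j\|c_j\|.\tag{3}$$

When $s=0$, an exact fit is required and $F=\|c\|_\Sigma$. The completed column is $\hat x=Vc$.

The constraint on $D$ may be replaced by

$$\|V_j\|_F^2\le md\qquad(j\in[k]).\tag{4}$$

Indeed, by the Schur–Horn theorem, a right rotation of $V_j$ equalizes its column norms. Rotating $c_j$ accordingly changes neither $F$ nor $\hat x$. In these units, the intended solution has $V_a\approx U_a$ and pays about $1$ per column.

## 3 Sampling Thresholds for k-FSC

### 3.1 A lower bound for incoherent subspaces

Suppose $m\le k\hat d$, and put $k'=m/\lceil m/k\rceil\ge\min\{k,m\}/2$. Divide the coordinates into $k$ groups of size at most $\lceil m/k\rceil$. Let $V_j$ consist of the standard basis vectors of group $j$, multiplied by $\sqrt{k'd}$ and padded with zero columns. This *coordinate dictionary* satisfies (4). It imputes zeros, and it fits the observed entries exactly with

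$$\|c\|_\Sigma\le\|x_\Omega\|_1/\sqrt{k'd}.\tag{5}$$

Call a solution *cluster-preserving* if, for each label, one block contains all nonzero coefficients of the columns with that label. The support rule of [1] can be correct only for such solutions.

**Theorem 1.** *Suppose Assumption 1 holds, $U_a^\top U_a=mI_d$, and every row of every $U_a$ has squared norm at most $\mu d$. If $m\le k\hat d$ and*

$$r+\mu d<\sqrt{k'd},$$

*then almost surely, for all large $n$, no global minimizer of (2) is cluster-preserving.*

For example, with $k=1000$, $d=5$, $m=5000$ and $\mu=2$, the model fails for every $r\le60$.

The coordinate blocks have orthogonal ranges. The theorem therefore remains true under the additional constraints $\|D^{(l)\dagger}D^{(j)}\|_2<1$, $l\ne j$, used in [1, Theorem 1].

### 3.2 The sharp threshold

For Gaussian entries, the right side of (5) is about $\sqrt{2/\pi}\,r/\sqrt{kd}$. This equals the cost of the intended solution at $r=\sqrt{\pi kd/2}$. We show that no other dictionary moves the transition.

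**Assumption 2.** The entries of the $U_a$ are independent $\mathcal N(0,1)$ variables. All parameters are functions of $k\to\infty$, with

$$d\to\infty,\qquad d\log^{13}k\le k,\qquad m/k\to\infty,\qquad m\le kd,\qquad n\ge km\hat d\log^4k.$$

The last condition asks for as many columns as the dictionary has entries, up to logarithmic factors.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every global minimizer of (1), with probability tending to one.*

*(a) Suppose $\limsup r/\sqrt{kd}<\sqrt{\pi/2}$, and let $\lambda=\lambda(k)\ge0$ be arbitrary. For every map $\pi:[k]\to[k]$, all but $o(n)$ columns satisfy*

$$\|c_{\pi(a)}\|=o(1),\qquad|\langle\hat x,x\rangle|=o(\|x\|^2).$$

*(b) Suppose $\liminf r/\sqrt{kd}>\sqrt{\pi/2}$ and $s\to0$. For some permutation $\pi$, all but $o(n)$ columns satisfy*

$$\|c_{\pi(a)}\|=1+o(1),\qquad\sum_{j\ne\pi(a)}\|c_j\|=o(1),$$

*and $|\hat x_i-x_i|=o(1)$ for all but $o(m)$ coordinates $i$.*

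In case (a), $\|\hat x-x\|^2\ge(1-o(1))\|x\|^2$, so the completion is asymptotically no better than the zero vector. In case (b), labeling each column by its largest coefficient group has accuracy $1-o(1)$.

The main step is a lower bound on the cost of an arbitrary dictionary. We split the rows of each block into heavy and light rows, which use shares $W$ and $T$ of the total budget in (4). Heavy rows can fit single observations, while light rows can exploit the subspaces. When $r\asymp\sqrt{kd}$ and $s\to0$, we construct dual vectors showing that the expected cost is at least

$$(W/\gamma+T)^{-1/2}-o(1),\qquad\gamma:=\frac{2r^2}{\pi kd}.$$

Since $W+T\le1$, an optimal dictionary spends almost all of its budget on one kind of row. The choice changes at $\gamma=1$.

## 4 Extension of k-FSC

The obstruction needs heavy rows, so we exclude them by a convex constraint:

$$\text{every row of every }D^{(j)}\text{ has squared norm at most }\hat d\log k/m.\tag{6}$$

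Equivalently, the rows of $V_j$ have squared norm at most $d\log k$. This condition is unchanged by the rotations used in (4).

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $r\ge d\log^2k$ and $s\to0$. With probability tending to one, every global minimizer of (1) subject to (6) satisfies the conclusion of Theorem 2(b).*

Fewer than $d$ entries do not determine a vector even in a known subspace. Theorem 3 is within a factor $\log^2k$ of this limit.

## 5 Connection with previous work

A closely related group-sparse factorization for incomplete data was proposed before k-FSC by Pimentel-Alarcón et al. [6]. Both [6] and [1] study the convergence of alternating algorithms. We know of no earlier sampling threshold for the global minimizers of either masked model.

Other estimators have different requirements. The neighborhood method of [3] uses $O(d\log^2m)$ entries per column, given a very large number of columns. The closest two-sided result is that of Ongie et al. [4], who show that about $d\sqrt k$ entries are necessary and sufficient for quadratic tensorization. The threshold in Theorem 2 is smaller by a factor of order $\sqrt d$, although it concerns almost exact rather than exact recovery.

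For $\ell_1$ dictionary learning from complete data, Gribonval and Schnass [7] studied local optimality. Wang, Wu and Yu [8] gave an example in which the true dictionary is not a global minimizer. Learning from incomplete samples with entrywise sparse codes was analyzed in [9].

Several tools used here are borrowed. Constraint (6) follows the max-norm, row-regularization and spikiness conditions of low-rank completion [10, 11, 12]. Separating heavy and light contributions goes back to the Kahn–Szemerédi argument [13]. The final covering argument is standard in dictionary learning [14].

## 6 Conclusion

For many Gaussian subspaces in the full-rank regime of Assumption 2, k-FSC has a sharp threshold at $\sqrt{\pi kd/2}$ entries per column. A row constraint lowers the requirement to $d\log^2k$.

These results describe the coefficients and completions of global minimizers. They do not cover the local solutions found by alternating minimization, or later reassignment by residuals. Exact recovery above the threshold, and the threshold for $k$ comparable to $d$, are not settled here.

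## References

[1] J. Fan. Large-scale subspace clustering via k-factorization. *KDD*, 2021. arXiv:2012.04345.

[2] D. Pimentel-Alarcón and R. Nowak. The information-theoretic requirements of subspace clustering with missing data. *ICML*, 2016.

[3] B. Eriksson, L. Balzano, and R. Nowak. High-rank matrix completion. *AISTATS*, 2012.

[4] G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett, and R. Nowak. Tensor methods for nonlinear matrix completion. arXiv:1804.10266.

[5] M. Tsakiris and R. Vidal. Theoretical analysis of sparse subspace clustering with missing entries. *ICML*, 2018.

[6] D. Pimentel-Alarcón, L. Balzano, R. Marcia, R. Nowak, and R. Willett. Group-sparse subspace clustering with missing data. *IEEE SSP*, 2016.

[7] R. Gribonval and K. Schnass. Dictionary identification: sparse matrix-factorisation via $\ell_1$-minimisation. arXiv:0904.4774.

[8] Y. Wang, S. Wu, and B. Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. arXiv:1902.08380.

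[9] T. Nguyen, A. Soni, and C. Hegde. On learning sparsely used dictionaries from incomplete samples. *ICML*, 2018.

[10] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[11] R. Keshavan, A. Montanari, and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*, 2010.

[12] S. Negahban and M. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*, 2012.

[13] J. Friedman, J. Kahn, and E. Szemerédi. On the second eigenvalue in random regular graphs. *STOC*, 1989.

[14] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, and M. Seibert. Sample complexity of dictionary learning and other matrix factorizations. *IEEE Trans. Inf. Theory*, 2015.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

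[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## A Proof for Theorem 1

Since $\|x\|^2=m$, we have $\mathbb E\|x_\Omega\|_1\le r$. By (5) and the law of large numbers, the optimal average cost is at most $r/\sqrt{k'd}+o(1)$ as $n\to\infty$.

Now suppose cluster $a$ uses only block $j$. Put $y=x_\Omega$ and $Y=\|y\|^2$. The exact fit gives $Y=\langle y,V_jc_j\rangle\le\|V_j^\top y\|\,\|c_j\|$. Write $\operatorname{av}$ for the average over this cluster. Hölder's inequality and (4) give

$$\operatorname{av}\|c_j\|\ge\frac{(\operatorname{av}Y^{2/3})^{3/2}}{(\operatorname{av}\|V_j^\top y\|^2)^{1/2}}\ge\frac{(\operatorname{av}Y^{2/3})^{3/2}}{(md\,\|\operatorname{av}yy^\top\|_2)^{1/2}}.\tag{7}$$

The right side does not depend on the dictionary. It converges almost surely to the same expression with expectations given $a$.

We have $\|\mathbb Exx^\top\|_2=m/d$ and $\mathbb Ex_i^2\le\mu$. Since $\mathbb Eyy^\top=p^2\,\mathbb Exx^\top+p(1-p)\operatorname{diag}(\mathbb Ex_i^2)$,

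$$md\,\|\mathbb Eyy^\top\|_2\le r^2+\mu dr.$$

Also $\mathbb Ex_i^4=\frac{3d}{d+2}(\mathbb Ex_i^2)^2\le\mu d\,\mathbb Ex_i^2$. Hence $\mathbb EY=r$ and $\mathbb EY^2\le r^2+\mu dr$. Hölder's inequality $\mathbb EY\le(\mathbb EY^{2/3})^{3/4}(\mathbb EY^2)^{1/4}$ now gives

$$(\mathbb EY^{2/3})^{3/2}\ge r^2/\sqrt{r^2+\mu dr}.$$

For each cluster, the limit in (7) is therefore at least $r/(r+\mu d)$. By hypothesis this exceeds $r/\sqrt{k'd}$. ∎

## B Lemmas for random subspaces

From now on, Assumptions 1 and 2 hold. In particular $m\le k^2$. Put $\Lambda=\log k$ and $N=\lceil\Lambda^2\rceil$. Let $g\sim\mathcal N(0,1)$ and $\kappa=\mathbb E|g|=\sqrt{2/\pi}$. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to one column $(a,z,\Omega)$, with the bases fixed. Standard Gaussian concentration, Bernstein and random matrix bounds can be found in [15].

A *test function* is $\psi(u)=\max\{-\beta,\min\{\alpha u,\beta\}\}$ with positive rational $\alpha,\beta$. We write

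$$\psi(u)=\omega u+\varphi(u),\qquad\omega=\mathbb Eg\psi(g)\in[0,\kappa\|\psi\|_\infty].$$

The function $\varphi$ is odd and Lipschitz, and $\mathbb Eg\varphi(g)=0$.

**Lemma 1.** *With probability tending to one over the bases, for every $I\subset[m]$ there is a set $B(I)$ of at most $4N^2$ labels such that*

$$\big\|[(U_a)_I]_{a\in A}\big\|_2^2\le m_I:=|I|+8m/\Lambda$$

*whenever $A\subset[k]\setminus B(I)$ and $|A|\le N$.*

*Proof.* For fixed $I$ and $A$, the norm exceeds $\sqrt{|I|}+\sqrt{Nd}+\sqrt m/\Lambda$ with probability at most $e^{-m/(2\Lambda^2)}$. Since $\sqrt{Nd}\le\sqrt m/\Lambda$, this also bounds the probability that $A$ violates the stated inequality.

Disjoint sets $A$ give independent events. The probability that some $I$ has $4N$ disjoint violating sets is thus at most $2^mk^{4N^2}e^{-2m}\to0$. Take $B(I)$ to be the union of a maximal disjoint family of violating sets. ∎

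**Lemma 2.** *Fix a test function $\psi$ and $\varepsilon>0$. The following quantities tend to zero in probability over the bases:*

*(a) $\displaystyle\sup_{\|L\|_F^2\le md}\ \sum_{a=1}^k\mathbb P_z\big(\|L^\top\varphi(U_az)\|>\varepsilon m\big)$;*

*(b) $\displaystyle\max_{I\subset[m]}\mathbb E\Big(\frac1m\sum_{i\in I}\big(f(x_i)-\mathbb Ef(g)\big)\Big)^2$, for $f(u)=u\psi(u)$ and for $f(u)=\psi(u)^2$.*

*Proof.* (a) Let $b=\lceil\min\{d^{1/4},\Lambda\}\rceil$. For each label $a$, draw $bd$ uniform unit vectors independently of the bases, and collect them in a matrix $Z_a$. Call one of these points $z$ *regular* if

$$\|Z_a\|_2^2\le K_0b\qquad\text{and}\qquad\sum_{z'}|\langle z,z'\rangle|^3\le1.$$

Here $z'$ runs over the other columns of $Z_a$, and $K_0$ is a large absolute constant. The sum has mean $O(b/\sqrt d)$, so a point is regular with probability $1-o(1)$. By rotation invariance, this probability is unchanged by conditioning on the point.

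Condition on the sample and fix $n'$ regular points. Let $\Phi\in\mathbb R^{m\times n'}$ have the corresponding columns $\varphi(U_az)$. Its rows are independent and centered, and entries with different labels are independent. The Hermite expansion of $\varphi$ starts at degree three. Hence two entries of a row with the same label have covariance at most $|\langle z,z'\rangle|^3\,\mathbb E\varphi(g)^2$ in absolute value. By Gershgorin's theorem, the covariance matrix of a row has norm at most $2\mathbb E\varphi(g)^2$.

For a unit vector $\xi$, each entry of $\Phi\xi$ is an $O(\sqrt b)$-Lipschitz function of a standard Gaussian vector, because $\|Z_a\|_2^2\le K_0b$. Gaussian concentration and Bernstein's inequality give

$$\|\Phi\xi\|^2\le(2\mathbb E\varphi(g)^2+1)m$$

outside an event of probability $2e^{-c_0m/b^2}$, where $c_0>0$ depends on $\psi$.

Set $K=4(2\mathbb E\varphi(g)^2+1)$ and $n'=\lceil Kd/\varepsilon^2\rceil$. Take a union bound over a $1/2$-net of size $5^{n'}$ and at most $(kbd)^{n'}$ choices of points. Since $n'\log(5kbd)=o(m/b^2)$, all choices satisfy $\|\Phi\|_2^2\le Km$ outside an event of probability $e^{-c_0m/(2b^2)}$. In that case no admissible $L$ has $\|L^\top\varphi(U_az)\|>\varepsilon m$ at $n'$ regular points, since this would give

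$$n'\varepsilon^2m^2<\|L^\top\Phi\|_F^2\le Km^2d.$$

By Markov's inequality, with probability tending to one over the bases, the exceptional event has conditional probability at most $1/(kbd)$. For such bases and any $L$, the expected number of regular points with $\|L^\top\varphi(U_az)\|>\varepsilon m$ is at most $n'+1$. This expectation equals $(1-o(1))bd$ times the sum in (a). The sum is therefore $O(1/b)$, uniformly in $L$.

(b) Let $\bar f=f-\mathbb Ef(g)$ and $\Gamma=\mathbb E\bar f(x)\bar f(x)^\top$. The quantity is at most $\|\Gamma\|_F/m$. For an independent column $x'$, we have $\|\Gamma\|_F^2=\mathbb E\langle\bar f(x),\bar f(x')\rangle^2$. Average over the bases, separating different and equal labels. The result is $O(m+m^2/k)=o(m^2)$. ∎

There are countably many test functions. By a diagonal argument, there are sets of *good* bases, of probability tending to one, on which Lemma 1 holds and each limit in Lemma 2 holds uniformly. Standard Gaussian bounds allow us to require three more properties:

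- $\max_a\|U_a^\top U_a/m-I_d\|_2\to0$.
- Every row of every $U_a$ has squared norm at most $d\Lambda$.
- A uniformly chosen entry of $x$ converges to $g$ in law and in second moment.

For the last property, note that the entry is distributed as a row norm times $z_1$. We now fix good bases.

**Lemma 3.** *Let $Q$ be fixed and let $I_1,\dots,I_Q\subset[m]$ be disjoint. Let $\|L_j\|_F^2\le md$ for $j\in[k]$, and put $T=\sum_j\|L_j\|_F^2/(kmd)$. Define*

$$t_j=\sum_q\frac{\|L_j^\top x_{I_q}\|^2}{m\,m_{I_q}},\qquad t=\max_jt_j,\qquad\tau_{aj}=\mathbb E[t_j\mid a].$$

*Let $B=\bigcup_qB(I_q)$. Put $R_a=\{j:\tau_{aj}>1/N\}$ for $a\notin B$, and $R_a=\emptyset$ otherwise. Let $S=\sum_{j\in R_a}t_j$. Then:*

*(a) $\|\sum_q\omega_qL_j^\top x_{I_q}\|/m\le(1+o(1))\max_q|\omega_q|\sqrt{t_j}$ for all real $\omega_q$.*

*(b) $\sum_{a\in A}\tau_{aj}\le\|L_j\|_F^2/(md)$ whenever $A\cap B=\emptyset$ and $|A|\le N$.*

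*(c) $\mathbb ES\le T$ and $\mathbb E|R_a|\le N$.*

*(d) $\max_{j\notin R_a}t_j\le8/\Lambda$ with probability $1-o(1)$, uniformly in the matrices and sets.*

*Proof.* Part (a) follows from Cauchy–Schwarz and $\sum_qm_{I_q}\le(1+o(1))m$. Part (b) follows from Lemma 1 and $\mathbb Ezz^\top=I_d/d$.

By (b), each $j$ belongs to fewer than $N$ of the sets $R_a$. Applying (b) to those labels and summing over $j$ gives (c).

Given $a$, a nonzero $t_j/\tau_{aj}$ is a convex combination of variables distributed as $dz_1^2$. Hence $\mathbb E[e^{t_j/(4\tau_{aj})}\mid a]\le\mathbb Ee^{g^2/4}=\sqrt2$. If $\tau_{aj}\le1/N$, then $\mathbb P(t_j>8/\Lambda\mid a)\le\sqrt2k^{-2}$. A union bound and $|B|=o(k)$ give (d). ∎

## C Proof for Theorems 2 and 3

### C.1 The optimal value

It suffices to treat subsequences along which $\gamma=\kappa^2r^2/(kd)$ and $s$ have limits $\gamma_\infty$ and $\sigma$ in $[0,\infty]$. For $\sigma<\infty$, define

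$$J(u)=\mathbb E\max_{|v|\le1/(\kappa\sqrt u)}\big(gv-\sigma v^2/2\big)\le u^{-1/2}.$$

Let $\check J$ be the convex envelope of $J$. If $\sigma=0$, then $J(u)=\check J(u)=u^{-1/2}$. If $\sigma>0$, then $J(0)=1/(2\sigma)$ and

$$-J'(u)=\tfrac12\kappa^2\beta^3\,\mathbb E(|g|-\sigma\beta)_+,\qquad\beta=1/(\kappa\sqrt u).$$

The right side is log-concave in $\beta$ and vanishes at both ends. So $J$ is first concave and then convex, and $\check J$ consists of a chord from $u=0$ followed by $J$ itself. Thus $\check J$ is continuous and strictly decreasing, and for each $u>0$,

$$\check J(u)=(1-\zeta)J(0)+\zeta J(u/\zeta)\quad\text{for some }\zeta\in(0,1].\tag{8}$$

We distinguish three cases and assign a value $F_*$ to each.

| Case | Setting | $F_*$ |
|---|---|---|
| 0 | Theorem 2(a), with $\gamma_\infty=0$ or $\sigma=\infty$ | $0$ |
| 1 | Theorem 2(a), with $0<\gamma_\infty<1$ and $\sigma<\infty$ | $\check J(1/\gamma_\infty)$ |
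| 2 | Theorem 2(b) or Theorem 3 | $1$ |

**Lemma 4.** *With probability tending to one, the optimal average of $F$ is at most $F_*+o(1)$.*

*Proof.* In Case 2, take $V_a=(1-o(1))U_a$, padded with zero columns, and fit each column with its own block. This dictionary also satisfies (6).

If $\sigma=\infty$, take $c=0$. In Cases 0 and 1 with $\gamma_\infty=0$ or $\sigma=0$, use (5), whose right side has mean $\sqrt{\gamma_\infty}+o(1)$.

In Case 1 with $\sigma>0$, choose $\zeta$ from (8) at $u=1/\gamma_\infty$. Build a coordinate dictionary on only $\lfloor\zeta m\rfloor$ coordinates, with weight $\sqrt{md/\lceil\zeta m/k\rceil}$. Bound $\|c_j\|$ by $\|c_j\|_1$. A covered observation then costs $1/r$ times

$$\min_e\Big(\frac{(x_i-e)^2}{2s}+\beta|e|\Big)=\max_{|v|\le\beta}\Big(x_iv-\frac{sv^2}2\Big),\qquad\beta\to\frac{\sqrt{\zeta\gamma_\infty}}{\kappa}.$$

An uncovered observation costs $x_i^2/(2sr)$. For a uniformly random covered set, the expected cost tends to (8). Some fixed set does at least as well.

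Markov's inequality in Case 0 and Chebyshev's inequality in Case 1 transfer these bounds to the sample. In Case 1, the cost is $O((\|x_\Omega\|^2+|\Omega|)/r)$, which has second moment $O(\Lambda^2)=o(n)$. ∎

Increasing $s$ only lowers $F$. We now replace $s$ by $\max\{s,1/k\}$ in (3). This leaves $\sigma$ unchanged, and minimizers of the original problem still have average cost at most $F_*+o(1)$.

Put $\bar F=\min\{F,\Lambda\}$. Define $\mathrm{Err}$ as the minimum of $1$ and

$$\begin{cases}|\langle Vc,x\rangle|/m+\|c_{\pi(a)}\|&\text{in Cases 0 and 1},\\[1mm]
\big|\|c_{\pi(a)}\|-1\big|+\sum_{j\ne\pi(a)}\|c_j\|+\frac1m\sum_i\min\{|x_i-(Vc)_i|,1\}&\text{in Case 2}.\end{cases}$$

In Cases 0 and 1, $\pi$ is any map. In Case 2, it is the permutation defined in Section C.4, which depends only on $V$ and the bases.

**Proposition 1.** *For any sequence of good bases, feasible dictionaries and measurable rules $c=c(a,z,\Omega)$, we have $\liminf\mathbb E\bar F\ge F_*$. If $\mathbb E\bar F\to F_*$, then $\mathbb E\,\mathrm{Err}\to0$.*

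We prove this in Sections C.2–C.4. We may assume that $\mathbb E\bar F$ is bounded, so $\|c\|_\Sigma\le F=O_P(1)$.

### C.2 Dual vectors

This subsection concerns Cases 1 and 2. Let $\eta=\Lambda^{-3/2}$. Write $V_j=H_j+L_j$, where $H_j$ contains the *heavy* rows, those of norm greater than $\eta r$. Denote the $i$th rows by $H_{ji}$ and $L_{ji}$, and put

$$W=\frac{\sum_j\|H_j\|_F^2}{kmd},\quad T=\frac{\sum_j\|L_j\|_F^2}{kmd},\quad w_i=\frac{\sum_j\|H_{ji}\|^2}{\kappa^2r^2},\quad v_i=\frac{\sum_j\|L_{ji}\|^2}{kd}.$$

Then $W+T\le1$. The mean of the $w_i$ is $\bar w=W/\gamma$, and the mean of the $v_i$ is $T$.

Two coordinates *conflict* if they are heavy in a common block. Let $\chi_i$ indicate $i\in\Omega$. Set $e_i=0$ if some observed $i'<i$ conflicts with $i$, and $e_i=1$ otherwise. Each block has at most one heavy row in the thinned mask $\Omega'=\{i:\chi_ie_i=1\}$.

Under (6) there are no heavy rows, because $\eta r\ge d\sqrt\Lambda$. In the other settings, $r/\sqrt{kd}$ is bounded below, and each block has at most $h=md/(\eta r)^2$ heavy rows. Assumption 2 then gives

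$$pkh^2/m=O(\Lambda^{-1/2}),\qquad ph=O(\Lambda^{-7/2}),\qquad\sum_i\|H_{ji}\|\le\frac{md}{\eta r}=O(m\Lambda^{-5}).$$

Consequently, in all settings,

$$\mathbb E\frac1m\sum_i(1-e_i)=O(\Lambda^{-1/2}),\qquad\mathbb P\big((H_j)_\Omega\ne0\big)=O(\Lambda^{-7/2}),\qquad\|Hc\|_1=O_P(m\Lambda^{-5}).\tag{9}$$

We use the following consequence of [16, Theorem 3.4]. Suppose martingale differences $\xi_i$ in a Hilbert space satisfy $\|\xi_i\|\le A$ and $\sum_i\mathbb E[\|\xi_i\|^2\mid\text{past}]\le A'$. Then

$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2A'+2Au/3}\Big).\tag{10}$$

**Lemma 5.** *Fix a test function $\psi$, and let $f$ be as in Lemma 2(b). If $v_i\le\Lambda^{1/4}$ on $I$, then*

$$\max_j\Big\|\frac1rL_j^\top\psi(x)_{I\cap\Omega'}-\frac\omega mL_j^\top x_I\Big\|=o_P(1),\qquad\frac1r\sum_{i\in I\cap\Omega'}f(x_i)=\frac{|I|}m\,\mathbb Ef(g)+o_P(1).$$

*Proof.* The vector inside the norm equals

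$$\frac1r\sum_{i\in I}(\chi_i-p)e_i\psi(x_i)L_{ji}+\frac1m\sum_{i\in I}e_i\varphi(x_i)L_{ji}-\frac\omega m\sum_{i\in I}(1-e_i)x_iL_{ji}.$$

Given $x$, the first sum is a martingale, since $e_i$ depends only on earlier indicators. It satisfies (10) with $A=O(\eta)$ and $A'=O(d/r)=O(\Lambda^{-2})$. It therefore exceeds any fixed level with probability $o(1/k)$, and we take a union bound over $j$.

For the other two sums, condition on the mask, which is independent of $x$. Lemma 2(a), applied to the matrix with rows $e_i1_{i\in I}L_{ji}$, shows that the second sum also exceeds any fixed level with probability $o(1/k)$.

For the third sum, apply Lemma 3 with the single set $[m]$ to the matrices with rows $(1-e_i)1_{i\in I}L_{ji}$. Their value of $T$ is at most $\Lambda^{1/4}m^{-1}\sum_i(1-e_i)$, which is $o_P(1)$ by (9). Parts (a), (c) and (d) show that the third sum is $o_P(1)$ uniformly in $j$.

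For the second claim, use $\chi_ie_i=(\chi_i-p)e_i+p-p(1-e_i)$ and $\mathbb E\sum_if(x_i)^2=O(m)$. The first resulting term has variance $O(1/r)$. Lemma 2(b) handles the second. Cauchy–Schwarz and (9) handle the third. ∎

**Lemma 6.** *Fix $\varepsilon\in(0,1)$ and $Q$. Let $I_1,\dots,I_Q$ be disjoint, with $w_i\le q\varepsilon$ and $v_i\le\Lambda^{1/4}$ on $I_q$. Use the notation of Lemma 3. On the event $t\le1/\varepsilon$, there is a vector $y$ supported on $\Omega'\cap\bigcup_qI_q$, with $\|y\|_\infty\le1/(\kappa r\sqrt\varepsilon)$, such that*

$$\langle x,y\rangle-\frac{sr}2\|y\|^2\ge\sum_q\frac{|I_q|}mJ(q\varepsilon+t+\varepsilon)-\varepsilon-o_P(1),\tag{11}$$

*and, uniformly in $j$,*

$$\|L_j^\top y\|\le\sqrt{\frac{t_j}{t+\varepsilon}}+o_P(1),\qquad\|V_j^\top y\|\le1+o_P(1).\tag{12}$$

*Proof.* Round $t$ up to a multiple $\hat t$ of $\varepsilon$. For each pair $(q,\hat t)$, fix a test function $\psi_q$ with

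$$\|\psi_q\|_\infty\le\frac1{\kappa\sqrt{q\varepsilon+\hat t}},\qquad\mathbb E\Big[g\psi_q(g)-\frac\sigma2\psi_q(g)^2\Big]\ge J(q\varepsilon+\hat t)-\varepsilon.$$

Set $y=r^{-1}\sum_q\psi_q(x)_{I_q\cap\Omega'}$. Only finitely many test functions occur, so Lemma 5 applies to all of them at once. This gives (11). Together with Lemma 3(a) and $\omega_q\le(t+\varepsilon)^{-1/2}$, it also gives the first part of (12).

At most one heavy row of block $j$ meets the support of $y$. If its index is $i\in I_q$, then $\|H_j^\top y\|\le\kappa\sqrt{w_i}\,\|\psi_q\|_\infty\le1$.

It remains to show that the heavy and light parts are not large together. For $j\notin R_a$, the light part is uniformly $o_P(1)$ by Lemma 3(d). The probability that some $j\in R_a$ has an observed heavy row is $O(N\Lambda^{-7/2})=o(1)$, by Lemma 3(c) and (9). ∎

For every $y$ supported on $\Omega$, completing the square in (3) gives

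$$F\ge\langle x,y\rangle-\frac{sr}2\|y\|^2+\sum_j\big(1-\|V_j^\top y\|\big)\|c_j\|.\tag{13}$$

Apply Lemma 6 with $Q=\lceil\varepsilon^{-2}\rceil$ and

$$I_q=\{i:(q-1)\varepsilon\le w_i<q\varepsilon,\ v_i\le\Lambda^{1/4}\}.$$

All but $o(m)$ of the omitted coordinates have $w_i\ge1/\varepsilon$, and hence $J(w_i)\le\sqrt\varepsilon$. Since $\|c\|_\Sigma=O_P(1)$, we obtain

$$F\ge\frac1m\sum_iJ(w_i+t+2\varepsilon)-2\sqrt\varepsilon-o_P(1).\tag{14}$$

This also holds when $t>1/\varepsilon$, because $F\ge0$.

By Lemma 3(d), $t\le S+\varepsilon$ with probability tending to one. The average in (14) is bounded for fixed $\varepsilon$, so we may take expectations. Jensen's inequality and $\mathbb ES\le T$ give

$$\mathbb E\bar F\ge\check J(\bar w+T+3\varepsilon)-2\sqrt\varepsilon-o(1).\tag{15}$$

We have $\bar w+T\le1/\gamma$ in Case 1 and $\bar w+T\le1$ in Case 2. Letting $\varepsilon\downarrow0$ proves the first claim of Proposition 1. That claim is trivial in Case 0.

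In the next two subsections we assume $\mathbb E\bar F\to F_*$.

### C.3 Below the threshold

In Case 0, $\|c\|_\Sigma=o_P(1)$. Lemma 3, applied to the $V_j$ with the single set $[m]$, gives $\max_j\|V_j^\top x\|/m=O_P(1)$. Hence $\mathbb E\,\mathrm{Err}\to0$.

In Case 1, (15) and the strict monotonicity of $\check J$ force $W/\gamma+T\to1/\gamma_\infty$. Since $\gamma_\infty<1$ and $W+T\le1$, it follows that $T\to0$. Lemma 3 with the single set $[m]$ then gives $\langle Lc,x\rangle=o_P(m)$.

The row bound on the bases and $m\le k^2$ give $\|x\|_\infty=O_P(\Lambda)$. So (9) yields $\langle Hc,x\rangle=o_P(m)$, and therefore $\langle Vc,x\rangle=o_P(m)$.

Now consider the vector $y$ used for (14). Since $T\to0$, we have $t=o_P(1)$. By (9), block $\pi(a)$ has no observed heavy row with probability tending to one. Thus $\|V_{\pi(a)}^\top y\|=o_P(1)$ by (12).

Keeping this block's term in (13) adds $\mathbb E\min\{\|c_{\pi(a)}\|,1\}$ to the right side of (15). Letting $\varepsilon\downarrow0$ shows that this expectation tends to zero. This proves Proposition 1 in Case 1.

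### C.4 Above the threshold

In Case 2, apply Lemma 3 to the $L_j$ with the single set

$$I=\{i:w_i\le\bar w^{1/2},\ v_i\le\Lambda^{1/4}\}.$$

Let $j(a)$ maximize $\tau_{aj}$. By Lemma 3(b), the map $a\mapsto j(a)$ is injective on the labels $a\notin B$ with $\tau_{aj(a)}>1/2$. Define $\pi$ to be a fixed permutation extending this injection.

By (15), $\bar w+T\to1$. Since $\gamma_\infty>1$ or $W=0$, this forces $\bar w\to0$. Hence $|I|=(1-o(1))m$, and Lemma 6 applies with $Q=1$ for every fixed $\varepsilon$. Its vector $y$ now satisfies $\max_j\|H_j^\top y\|\le\bar w^{1/4}/\sqrt\varepsilon\to0$.

**Step 1: one block serves each cluster.** Let $t_*=\max_{j\in R_a}t_j$, with $t_*=0$ if $R_a$ is empty. Then $t=t_*+o_P(1)$, and (11)–(13) give

$$F\ge(t_*+3\varepsilon)^{-1/2}-\sqrt\varepsilon-o_P(1).\tag{16}$$

The function $\Delta(u)=u^{-1/2}-3/2+u/2$ is convex and nonnegative, and it vanishes only at $1$. Taking expectations in (16) yields

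$$\tfrac12(1-\mathbb Et_*)+\mathbb E\Delta(t_*+3\varepsilon)\le3\sqrt\varepsilon+o(1).$$

Since $\mathbb Et_*\le\mathbb ES\le1$ and $\varepsilon$ is arbitrary, $t_*\to1$ in probability and $\mathbb E(S-t_*)\to0$. By (16), $F\ge1-o_P(1)$. Together with $\mathbb E\bar F\to1$, this gives $F\to1$ in probability.

Fix a label with $R_a\ne\emptyset$, and let $S_a=\mathbb E[S\mid a]$. Nonnegative quadratic forms on the sphere satisfy

$$\mathbb E[t_jt_l\mid a]\ge\tau_{aj}\tau_{al}/3,\qquad\mathbb E[S^3\mid a]\le15S_a^3.$$

Summing over ordered pairs in $R_a$, we have $\sum_{j\ne l}t_jt_l\le2S(S-t_*)$ and $\sum_{j\ne l}\tau_{aj}\tau_{al}\ge S_a(S_a-\tau_{aj(a)})$. By Cauchy–Schwarz,

$$\tfrac13S_a(S_a-\tau_{aj(a)})\le2\,\mathbb E[S(S-t_*)\mid a]\le2\big(15S_a^3\,\mathbb E[S-t_*\mid a]\big)^{1/2}.$$

Divide by $S_a$, average over the labels, and apply Cauchy–Schwarz again:

$$\mathbb E\big[(S-t_{j(a)})1_{R_a\ne\emptyset}\big]\le24\sqrt{\mathbb E(S-t_*)}\to0.$$

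Therefore $t_{j(a)}\to1$ and $\max_{j\ne j(a)}t_j\to0$ in probability. In particular, $\tau_{aj(a)}>1/2$ and $\pi(a)=j(a)$ for all but $o(k)$ labels.

**Step 2: the coefficients.** By Step 1 and (12), $\max_{j\ne\pi(a)}\|V_j^\top y\|=o_P(1)$. So (13) gives

$$F\ge(1+2\varepsilon)^{-1/2}-\varepsilon+\sum_{j\ne\pi(a)}\|c_j\|-o_P(1).$$

Since $F\to1$ and $\varepsilon$ is arbitrary, the sum is $o_P(1)$.

Because $s\to0$,

$$\|(x-Vc)_\Omega\|_1\le\sqrt{2srF\,|\Omega|}=o_P(r).\tag{17}$$

Hence $\langle x,y\rangle=\langle Vc,y\rangle+o_P(1)\le\|c\|_\Sigma+o_P(1)$. Now (11) gives $\|c\|_\Sigma\ge1-o_P(1)$. As $\|c\|_\Sigma\le F$, we conclude that $\|c_{\pi(a)}\|\to1$ in probability.

**Step 3: the entries.** Put $\rho_i(c)=\min\{|x_i-(Lc)_i|,1\}$. Each block has at most one heavy row in $\Omega'$, so

$$\|(Hc)_{I\cap\Omega'}\|_1\le\kappa r\bar w^{1/4}\|c\|_\Sigma=o_P(r).$$

By (9) and the size of $I$, only $o_P(r)$ observed coordinates lie outside $I\cap\Omega'$. With (17), this gives $\sum_i\chi_i\rho_i(c)=o_P(r)$.

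To pass to the unobserved coordinates, condition on $x$ and let $\epsilon_i$ be independent random signs. Symmetrization costs a factor of two. By the contraction principle [17, Theorem 4.12], removing 1-Lipschitz functions that vanish at zero from a Rademacher average costs another factor of two. Treating $\rho_i(0)$ separately, we get

$$\mathbb E\sup_{\|c'\|_\Sigma\le2}\Big|\sum_i(\chi_i-p)\rho_i(c')\Big|\le\sqrt r+8\,\mathbb E\max_j\Big\|\sum_i\epsilon_i\chi_iL_{ji}\Big\|.$$

Apply (10) with $A=\eta r$ and $A'=rd$. The right side is $O(\sqrt{rd\Lambda}+\eta r\Lambda)=o(r)$. Hence $m^{-1}\sum_i\rho_i(c)=o_P(1)$.

Finally, $\|Hc\|_1=o_P(m)$ by (9). So $\mathbb E\,\mathrm{Err}\to0$, which completes the proof of Proposition 1. ∎

### C.5 Finitely many columns

Fix $\delta>0$. There is $\theta\in(0,1)$ such that, for all large $k$, the bound $\mathbb E\bar F\le F_*+\theta$ implies $\mathbb E\,\mathrm{Err}\le\delta$. This holds uniformly over good bases, dictionaries, permitted maps $\pi$ and coding rules, since otherwise a diagonal sequence would contradict Proposition 1. Also $\mathbb E\bar F\ge F_*-\theta\delta$ for large $k$.

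Since $0\le\mathrm{Err}\le1$, every rule satisfies $\mathbb E[\bar F-\theta\,\mathrm{Err}]\ge F_*-2\theta\delta$. Therefore

$$G_{V,\pi}(a,z,\Omega):=\inf_c\,(\bar F-\theta\,\mathrm{Err})\in[-1,\Lambda]$$

has mean at least $F_*-2\theta\delta$.

Choose a $k^{-3}$-net of feasible dictionaries in the norm $\max_j\|V_j\|_F$. It has $\exp(O(km\hat d\Lambda))$ elements, and there are at most $k^k$ maps $\pi$. Since $n\ge km\hat d\Lambda^4$, Hoeffding's inequality and a union bound apply. With probability tending to one, all the corresponding sample averages of $G_{V,\pi}$ are within $O(\Lambda^{-1/2})$ of their means.

Take any global minimizer. By Lemma 4, all but $O(n/\Lambda)$ of its columns have $F\le\Lambda$. Replace its dictionary by the nearest net point and keep its coefficients. On those columns, $Vc$ moves by at most $\Lambda k^{-3}$. Since $sr\ge1/k$, both $F$ and $\mathrm{Err}$ change there by $o(1)$, for any fixed $\pi$. In Case 2, take $\pi$ to be the permutation of the net point.

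After this replacement, the sample average of $\bar F$ is at most $F_*+o(1)$. The sample average of $\bar F-\theta\,\mathrm{Err}$ is at least $F_*-2\theta\delta-o(1)$. Hence the original minimizer has average error at most $2\delta+o(1)$.

Since $\delta$ is arbitrary, the average error tends to zero in probability, uniformly over global minimizers and, in Cases 0 and 1, over $\pi$. Markov's inequality and $\|x\|^2=(1+o(1))m$ give Theorems 2 and 3. ∎
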